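# The Limits of Policy Emulation in Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy emulator is a tabular model, built on states of a large Markov Decision Process (MDP), that reproduces the value of every policy in a class $\Pi$. Emulators underlie the hybrid-reset algorithm of Krishnamurthy, Li, and Sekhari, and small ones exist under pushforward coverability. We show that this existence result does not extend to coverability.

Suppose that pushforward coverability holds over two steps instead of one. With $A$ actions and horizon $H$, an emulator may then need $A^{(1-o(1))H}$ states, nearly as many as a complete trajectory tree. We determine the optimal size under this condition up to a constant in the exponent. With binary actions and all-policy coverability at most 2, we prove lower bounds of $2^{\Omega(H^{1/3})}$ at constant accuracy and $2^{\Omega(H)}$ at inverse-polynomial accuracy. Finally, we show that unnormalized transitions can shrink an emulator exponentially, yet arbitrary real weights do not suffice when only the policies in $\Pi$ are covered.

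## 1 Introduction

In agnostic reinforcement learning (RL), a learner must compete with the best policy in a class $\Pi$ without a realizable model or value class. A natural strategy is to replace the environment by a small one in which all policies of $\Pi$ keep their values. In supervised learning, a random sample of size $O(\log|\Pi|/\varepsilon^2)$ does this. In RL, the corresponding object is the *policy emulator* [KLS25, Li25].

Trajectory trees [KMN99] give an emulator for every MDP, but their size can be exponential in the horizon. Li's thesis shows that polynomial size suffices under *pushforward coverability*, using transition weights that need not sum to one [Li25, Prop. 8.1]. The thesis proposes emulators as a route to more general learning guarantees, ultimately for any reset distribution of bounded concentrability [Li25, Question 8.1].

That route requires a small emulator to exist in the first place. We therefore ask:

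> *Which coverage conditions guarantee the existence of a small policy emulator?*

We show that a mild relaxation of pushforward coverability already destroys the guarantee. Our lower bounds hold when the MDP is fully known and computation is unlimited. They constrain every method that builds an emulator, but they are not sample complexity lower bounds for arbitrary learners.

### 1.1 Outline of the Paper

Section 2 gives the definitions. Section 3 shows that emulators can be exponentially large even when the occupancies of *all* policies are covered. Section 4 gives a matching upper bound under two-step pushforward coverability. Section 5 treats emulators with unnormalized weights. Section 6 lists open problems, and Section 7 contains the proofs.

| Coverage condition | Emulators | Weighted emulators |
|---|---|---|
| Pushforward, $C_1$ | $\widetilde O(C_1\log\lvert\Pi\rvert/\varepsilon^2)$, Thm. 3 | Polynomial [Li25] |
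| Two-step pushforward, $C_2$ | $A^{\Theta(\min\{H,A\Lambda\})}$, Thms. 1 and 3 | $A$ on our hard instance, Thm. 4(a) |
| All policies, $C_{\mathsf{all}}$ | $2^{\Omega(H)}$, Thm. 2 | Polynomial size is open |
| Policies in $\Pi$, $C_{\mathsf{cov}}$ | $2^{\Omega(H)}$, Thm. 4(b) | $2^{\Omega(H)}$, Thm. 4(b) |

*Table 1: Number of states per layer. Here $\Lambda=\log_2((1+H/A)/\varepsilon)$. The second row omits a factor polynomial in $C_2$, $\log|\Pi|$, $\log H$, and $1/\varepsilon$.*

## 2 Background and Problem Setup

**MDP Notation.** An MDP $M$ has finite layers $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A\ge2$, an initial distribution $d_1$, and transitions $P$. Given the state and action, a nonnegative reward is drawn independently of the next state. The return is at most 1 almost surely under every action sequence.

Policies are deterministic and Markov, and $\Pi$ is finite. We write $V^\pi$ for the expected return and $d_h^\pi$ for the law of $x_h$. For a state-action sequence $\tau$, the notation $\pi\rightsquigarrow\tau$ means that $\pi$ takes the listed action at every listed state.

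**Coverage Conditions.** We use the state version of coverability [XFB+23], which is within a factor $A$ of the state-action version:
$$
C_{\mathsf{cov}}(\Pi,M):=\max_h\sum_{x\in\mathcal X_h}\max_{\pi\in\Pi}d^\pi_h(x).
$$
Let $C_{\mathsf{all}}$ denote this quantity for the class of all policies.

**Definition 1 (Multi-Step Pushforward Coverability).** The coefficient $C_L$ is the least $C$ for which there are distributions $\mu_h\in\Delta(\mathcal X_h)$ such that, for all policies $\pi$ and states $x,x'$,
$$
\mathbb P^\pi[x_h=x'\mid x_{h-L}=x]\le C\mu_h(x')\quad(h>L),\qquad d_h^\pi(x')\le C\mu_h(x')\quad(h\le L).
$$

Thus $C_1$ is pushforward coverability. Averaging over an intermediate state gives
$$
C_1\ge C_2\ge\dots\ge C_H=C_{\mathsf{all}}\ge C_{\mathsf{cov}}.
$$

**Definition 2 (Policy Emulator).** A *labeled MDP* $\widehat M$ has finite layers $\widehat{\mathcal X}_h$, action set $\mathcal A$, and labels $\ell:\widehat{\mathcal X}_h\to\mathcal X_h$. Its initial distribution is arbitrary, as is the joint law of the reward and next state. We require only nonnegative rewards and a return of at most 1 under every action sequence.

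A policy $\pi$ plays $\pi(\ell(s))$ at state $s$ and obtains the value $\widehat V^\pi$. We call $\widehat M$ an *$\varepsilon$-emulator* if $|\widehat V^\pi-V^\pi|\le\varepsilon$ for all $\pi\in\Pi$. Its *width* is $\max_h|\widehat{\mathcal X}_h|$.

With injective labels, this is the emulator for $d_1$ in [Li25, Def. 8.1]. We also allow repeated labels, as occur in trajectory trees. The transitions of $\widehat M$ need not resemble those of $M$.

## 3 Coverability Is Insufficient for Emulation

Our main result concerns the first relaxation in the hierarchy above. For $\varepsilon>0$, write $\Lambda:=\log_2((1+H/A)/\varepsilon)$.

**Theorem 1 (Lower Bound for Two-Step Coverability).** *Let $H\ge2$ and let $A\ge18$ be even. There are an MDP with $A^{O(H)}$ states and a class $\Pi$ with $\log|\Pi|=O(H^2\log A)$ such that $C_2\le A$, $C_{\mathsf{cov}}\le2$, and the following holds. For every $\varepsilon\in(0,1/12]$, every $\varepsilon$-emulator has width greater than*
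$$
\frac12\Big(\frac A2-3\Big)^{T},\qquad T:=\min\Big\{H-1,\Big\lfloor\frac{A\Lambda}{60}\Big\rfloor\Big\}.
$$
*In particular, $T=H-1$ when $A\ge17H$.*

For $A=18H$, the bound is $A^{(1-o(1))H}$, while a complete trajectory tree has width $A^{H-1}$. Under all-policy coverability, the obstruction persists with two actions and a constant coefficient.

**Theorem 2 (Lower Bounds for Binary Actions).** *For all sufficiently large $H$ and each row below, there are an MDP with two actions and a class with $\log|\Pi|=\mathrm{poly}(H)$ satisfying the stated bounds.*

| | Coverage | Accuracy | Width of every $\varepsilon$-emulator |
|---|---|---|---|
| (a) | $C_{\mathsf{all}}\le H^2$ | $\varepsilon=1/4$ | at least $2^{(1-o(1))H}$ |
| (b) | $C_{\mathsf{all}}\le2$ | $\varepsilon=1/(16H^4)$ | at least $2^{(1/5-o(1))H}$ |
| (c) | $C_{\mathsf{all}}\le2$ | $\varepsilon=1/4$ | at least $2^{\Omega(H^{1/3})}$ |

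We record three consequences.

- **Memory does not help.** The proofs bound the number of *distinct labels* in some layer, however many times each label is repeated.
- **Building an emulator can require exponentially many samples.** An episode reveals at most one state per layer. The bounds therefore apply to the number of episodes used by any learner that builds an emulator on observed states, as the hybrid-reset algorithm PLHR does [KLS25]. In Theorem 1, the uniform reset distribution has concentrability at most 2 for $\Pi$.
- **Common random numbers do not help.** Correlating a simulator's draws can make branches of a trajectory tree merge. However, $O(\log|\Pi|/\varepsilon^2)$ independent seeds yield an emulator. On our instances, no coupling keeps the set of reachable states small.

**Key Ideas for Theorem 1.** The state contains a register $y$ and a fresh uniform pad $w$. The action selects a control $b$, and the register becomes $F_b(y,w)$. Each $F_b$ is a permutation in $w$. Hence the new register is uniform for each fixed control, whatever happened earlier, and this gives two-step coverability.

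An emulator may choose pads that make different histories merge, but it must choose each pad *before* seeing the control. We take $F$ to be a lossless expander. If the emulator uses few labels, then each register-pad pair can be assigned private successors for all but three controls. Along these controls, the register determines the earlier controls. Thus the register of a small emulator accumulates the history that the true register forgets.

This argument only applies to emulators that follow the true update rule. We enforce the rule through the policy class: each policy hides its value behind a random linear fingerprint of the transitions. A single incorrect register update makes everything the emulator sees independent of that value.

## 4 A Matching Upper Bound

The exponent in Theorem 1 has the correct order.

**Theorem 3 (Upper Bound for Multi-Step Coverability).** *Let $\varepsilon\in(0,1)$ and $1\le L\le H$. Set $D:=1$ if $L=1$, and otherwise set*
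$$
D:=\Big\lceil A^{L-1}\ln\frac{4(1+HA^{1-L})}{\varepsilon}\Big\rceil.
$$
*Every MDP and finite class $\Pi$ admit an $\varepsilon$-emulator of width*
$$
O\Big(\frac{\log(2|\Pi|)}{\varepsilon^2}\cdot\min\Big\{A^{H-1},\ C_L\log(4H/\varepsilon)\,A^{LD-1}\Big\}\Big).
$$

For $L=1$, this gives a true MDP whose width is independent of $A$ and logarithmic in $H$. For $L=2$, we have $D=O(A\Lambda)$ when $\varepsilon\le1/12$. In the range of Theorem 1, the worst-case width under $C_2\le A$ is therefore
$$
A^{\Theta(\min\{H,A\Lambda\})},
$$
up to a factor polynomial in $\log|\Pi|$, $\log H$, and $1/\varepsilon$. When $H\ge A^2$, this equals $(H/\varepsilon)^{\Theta(A\log A)}$ until it reaches the trajectory tree bound.

**Key Ideas for Theorem 3.** We divide the horizon into blocks of length $L$ and guess the last $L-1$ actions of each block. Under the guess, the block acts as one pushforward-coverable transition, so its endpoint can be taken from a short shared list. Whenever the guess is right, the emulator forgets its history. It only has to remember the actions since the last correct guess.

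## 5 The Role of Normalization

The construction in [Li25, Prop. 8.1] uses unnormalized transitions. We now allow a broader relaxation.

**Definition 3 (Weighted Emulator).** A *weighted model* has labeled layers as in Definition 2 and arbitrary real numbers $\widehat d_1(s)$, $\widehat P(s'\mid s,a)$, and $\widehat R(s,a)$. With $a=\pi(\ell(s))$, its values are
$$
\widehat V_h^\pi(s)=\widehat R(s,a)+\sum_{s'}\widehat P(s'\mid s,a)\widehat V^\pi_{h+1}(s'),\qquad \widehat V^\pi=\sum_s\widehat d_1(s)\widehat V_1^\pi(s),
$$
where the sum over $s'$ is empty at layer $H$. It is a *weighted $\varepsilon$-emulator* if $|\widehat V^\pi-V^\pi|\le\varepsilon$ on $\Pi$.

**Theorem 4 (Weighted Emulators).**

*(a) The instance of Theorem 1 has an exact weighted emulator of width $A$, with all weights in $\{0,1\}$.*

*(b) For every $H\ge2$, there are an MDP with four actions and a class with $\log|\Pi|=O(H^2)$ and $C_{\mathsf{cov}}\le2$ such that, for every $\varepsilon<1/2$, every weighted $\varepsilon$-emulator has width at least $2^{(H-1)/2}$.*

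Normalization is harmless under pushforward coverability, by Theorem 3. Part (a) shows that under two-step coverability it can cost an exponential factor.

Part (b) shows that [Li25, Prop. 8.1] becomes false if pushforward coverability is replaced by $C_{\mathsf{cov}}$, even when negative or unbounded weights are permitted.

## 6 Open Problem: Emulation Under All-Policy Coverability

Our results leave two questions.

**Question 1.** Does every MDP admit a *weighted* emulator of size polynomial in $C_{\mathsf{all}}$, $A$, $H$, $\log|\Pi|$, and $1/\varepsilon$?

The instance in Theorem 4(b) does not settle this, because policies outside its class can steer the register to any value.

**Question 2.** What is the optimal emulator width when $A$, $C_{\mathsf{all}}$, and $\varepsilon$ are all constant?

By Theorems 2(c) and 3, it lies between $2^{\Omega(H^{1/3})}$ and $2^{O(H)}\log|\Pi|$.

## 7 Deferred Proofs

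### 7.1 The Fingerprint Construction

All our lower bounds use one template. Fix an integer $q\ge2$, a set $\mathcal Y=\{0,1\}^\kappa$, a finite set $\mathcal W$, and maps
$$
F_{h,b}:\mathcal Y\times\mathcal W\to\mathcal Y,\qquad h\in[H],\ b\in[q].
$$
Inner products are over $\mathbb F_2$.

**The MDP $M_F$.**

- A state in any layer is $(y,w,p)\in\mathcal Y\times\mathcal W\times\{0,1\}$. Initially, $y$ and $w$ are independent and uniform, and $p=0$.
- An action is $(b,u)\in[q]\times\{0,1\}$, so $A=2q$. We call $b$ the *control* and $u$ the *check bit*.
- The next state is $(F_{h,b}(y,w),\,w',\,p\oplus u)$, where $w'$ is a fresh uniform element of $\mathcal W$.
- The only reward is $p\oplus u$ at layer $H$. Thus the return is $u_\oplus:=u_1\oplus\dots\oplus u_H$.

**The Policy Class $\Pi_F$.** A policy is specified by $b\in[q]^H$, $\sigma\in\{0,1\}^H$, and $\theta_2,\dots,\theta_H\in\mathcal Y$. Put $\theta_1=\theta_{H+1}=0$. At a state $(y,w,p)$ in layer $h$, the policy plays control $b_h$ and check bit
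$$
\sigma_h\oplus\langle\theta_h,y\rangle\oplus\langle\theta_{h+1},F_{h,b_h}(y,w)\rangle.
$$
Write $\beta:=\sigma_1\oplus\dots\oplus\sigma_H$.

Consider any state-action sequence $\tau$ with one state per layer, whether or not it is possible in $M_F$. Step $h<H$ is *faithful* if $y_{h+1}=F_{h,b_h}(y_h,w_h)$, and $\tau$ is faithful if all these steps are. If $\pi\rightsquigarrow\tau$, summing the check bits gives
$$
u_\oplus=\beta\oplus\bigoplus_{h=1}^{H-1}\big\langle\theta_{h+1},\ y_{h+1}\oplus F_{h,b_h}(y_h,w_h)\big\rangle.\tag{1}
$$
All trajectories of $M_F$ are faithful, so $V^\pi=\beta$.

**Advantage.** Draw $\pi$ by choosing its parameters uniformly. For a labeled MDP or weighted model, define
$$
\mathsf{Adv}:=\mathbb E[\widehat V^\pi\mid\beta=1]-\mathbb E[\widehat V^\pi\mid\beta=0]=2\,\mathbb E\big[(2\beta-1)\widehat V^\pi\big].
$$
Every $\varepsilon$-emulator, weighted or not, has $\mathsf{Adv}\ge1-2\varepsilon$. The next lemma shows that only faithful sequences contribute to the advantage.

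**Lemma 1 (Fingerprinting).** *For every state-action sequence $\tau$ of length $H$,*
$$
\mathbb E\big[(2\beta-1)\mathbf 1\{\pi\rightsquigarrow\tau\}\big]=A^{-H}(2u_\oplus-1)\mathbf 1\{\tau\text{ is faithful}\}.
$$
*For a sequence ending before layer $H$, the left side is zero.*

*Proof.* The controls of $\pi$ match those of $\tau$ with probability $q^{-H}$. Given this event and any $\theta$, exactly one of the $2^H$ values of $\sigma$ matches the check bits. Hence $\pi\rightsquigarrow\tau$ has probability $A^{-H}$, and $\theta$ remains uniform conditional on it.

If $\tau$ is faithful, (1) gives $\beta=u_\oplus$. Otherwise, (1) contains a nonzero linear form in $\theta$, so $\beta$ is conditionally uniform.

For a shorter sequence, consistency does not involve $\sigma_H$, so $\beta$ is again conditionally uniform. ∎

### 7.2 Proof of Theorem 1

**Lower Bound Construction.** Let $q\ge4$, and let $N=2^\kappa$ be the least power of two with $N\ge16q^{3H+6}$. Set $\mathcal W=\mathcal Y$. In every layer, we use the maps given by the following lemma.

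**Lemma 2 (Expanding Pads).** *There are maps $F_1,\dots,F_q:\mathcal Y^2\to\mathcal Y$ with the following properties.*

1. *For every $b$ and $y$, the map $w\mapsto F_b(y,w)$ is a permutation.*
2. *For every $Z\subseteq\mathcal Y^2$ with $|Z|\le q^H$, there are sets $\mathsf{Good}(z)\subseteq[q]$ of size $q-3$ such that $(z,b)\mapsto F_b(z)$ is injective on $\{(z,b):z\in Z,\ b\in\mathsf{Good}(z)\}$.*

The instance is $(M_F,\Pi_F)$ with $q=A/2$. It has $2N^2$ states per layer and at most $A^HN^{H-1}$ policies, which gives the stated sizes.

**Coverage.** Let $\mu$ be uniform on a layer, so $\mu(x)=1/(2N^2)$. Condition on everything that happens before $w_h$ is drawn, including $y_h$. For any policy and any $y'$, Property 1 gives
$$
\mathbb P[y_{h+1}=y']\le\sum_{b=1}^q\mathbb P[F_b(y_h,w_h)=y']=q/N.
$$
Since $w_{h+1}$ is fresh, each state in layer $h+1$ has conditional probability at most $q/N^2=A\mu(x)$. Also, $d_1\le2\mu$. Thus $C_2\le A$.

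The controls of a policy in $\Pi_F$ do not depend on the state. Under such a policy, $(y_h,w_h)$ is uniform in every layer. Hence $d_h^\pi\le2\mu$ and $C_{\mathsf{cov}}\le2$.

**Width Lower Bound.** The main estimate is the following.

**Lemma 3 (Advantage Bound).** *Suppose a labeled MDP for this instance has at most $W\le q^H$ distinct labels per layer. For every $1\le T\le H-1$,*
$$
\mathsf{Adv}\le\Big(1-(1-3/q)^T+W/q^T\Big)^{\lfloor(H-1)/T\rfloor}.
$$

Take $T$ as in the theorem. Since $\Lambda\ge\log_212>3.58$, we have $T\ge1$, and $T=H-1$ when $A\ge17H$. Suppose that an $\varepsilon$-emulator has width $W\le\frac12(q-3)^T$. Set
$$
m:=\lfloor(H-1)/T\rfloor,\qquad \xi:=12T/A\le\Lambda/5.
$$
The inequality $1-v\ge4^{-v}$ on $[0,1/2]$ gives $(1-3/q)^T\ge2^{-\xi}$. By Lemma 3,
$$
\mathsf{Adv}\le\exp(-m2^{-\xi}/2).
$$
Next, $H\le(m+1)T\le2mT$, so
$$
1+H/A\le m(1+\xi/6)\le m2^{\xi/4}.
$$
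It follows that
$$
m2^{-\xi}\ge(1+H/A)2^{-5\xi/4}\ge\varepsilon\,2^{3\Lambda/4}\ge12^{3/4}\varepsilon>6\varepsilon.
$$
Therefore $\mathsf{Adv}\le e^{-3\varepsilon}\le1/(1+3\varepsilon)<1-2\varepsilon$, a contradiction. This proves Theorem 1, given the two lemmas. ∎

*Proof of Lemma 2.* Choose the permutations $F_b(y,\cdot)$ independently and uniformly. We first show that, with positive probability,
$$
|\{F_b(z):z\in Z,\ b\in[q]\}|\ge(q-3)|Z|\qquad\text{whenever }|Z|\le q^H.\tag{2}
$$

Fix $Z$ of size $s\ge1$, and reveal the $qs$ values $F_b(z)$ one at a time. Given the earlier values, each is uniform on at least $N-s\ge N/2$ points. It therefore repeats an earlier value with probability at most $2qs/N$. A violation of (2) requires at least $3s$ repeats, which has probability at most
$$
\binom{qs}{3s}(2qs/N)^{3s}\le(2q^2s/N)^{3s}.
$$
There are at most $N^{2s}$ choices of $Z$. The total failure probability is at most
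$$
\sum_{s=1}^{q^H}(8q^6s^3/N)^s\le\sum_{s=1}^{q^H}2^{-s}<1.
$$

Fix maps satisfying (2). Given $Z$, make $q-3$ copies of each $z\in Z$ and join each copy to $F_1(z),\dots,F_q(z)$. Applied to the subsets of $Z$, (2) gives Hall's condition. Hence all copies can be matched to distinct values. For each value matched to a copy of $z$, put one control attaining that value into $\mathsf{Good}(z)$. ∎

*Proof of Lemma 3.* Let $\mathbb P_0$ be the law of an episode of the labeled MDP under independent uniform actions. Let $G$ be its return and $\tau$ its sequence of labels and actions.

**Step 1: Advantage requires faithfulness.** For a sequence $s$ of emulator states and a sequence $a$ of actions, let $c(s,a)$ be the expectation of
$$
(G-\tfrac12)\,\mathbf 1\{\text{the state sequence is }s\}
$$
when $a$ is played. Writing $\tau(s,a)$ for the corresponding labels and actions, we have
$$
\widehat V^\pi-\tfrac12=\sum_{s,a}c(s,a)\mathbf 1\{\pi\rightsquigarrow\tau(s,a)\}.
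$$
Since $\mathbb E[2\beta-1]=0$, Lemma 1 yields
$$
\mathsf{Adv}=2\,\mathbb E_0\big[(G-\tfrac12)(2u_\oplus-1)\mathbf 1\{\tau\text{ is faithful}\}\big]\le\mathbb P_0[\tau\text{ is faithful}].\tag{3}
$$

**Step 2: Faithfulness requires many labels.** Let $Z_h$ be the set of pairs $(y,w)$ occurring among the labels of layer $h$. Lemma 2 supplies sets $\mathsf{Good}_h(z)$ for $z\in Z_h$. Call step $h$ *good* if $b_h\in\mathsf{Good}_h(y_h,w_h)$.

Fix a window of steps $h,\dots,h+T-1$ with $h+T\le H$. Condition on the history through the state in layer $h$. The controls in the window are independent and uniform, so all its steps are good with probability $(1-3/q)^T$.

Suppose that all these steps are both good and faithful. By injectivity, $y_{h+T}$ determines $(y_{h+T-1},w_{h+T-1},b_{h+T-1})$. Repeating this backward shows that $y_{h+T}$ determines every control in the window. There are at most $W$ possible values of $y_{h+T}$, so the controls lie in a fixed set of at most $W$ strings. This has probability at most $W/q^T$.

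The window is therefore faithful with conditional probability at most
$$
1-(1-3/q)^T+W/q^T.
$$
Multiplying this bound over $\lfloor(H-1)/T\rfloor$ consecutive windows and applying (3) proves the lemma. ∎

We will also use a simpler form of Lemma 3, which follows from Bernoulli's inequality:
$$
W\le q^{T-1}\quad\Longrightarrow\quad\mathsf{Adv}\le(8T/A)^{\lfloor(H-1)/T\rfloor}.\tag{4}
$$

*Remark.* An emulator with estimated rewards may have each reward in $[0,1]$ but a return exceeding 1. The lower bound remains exponential in this case. Dividing the rewards by $H$ gives a labeled MDP with advantage at least $(1-2\varepsilon)/H>1/(2H)$. For large $H$ and $A\ge17H$, apply (4) with $T=\lfloor(H-1)/\lceil\log_2(2H)\rceil\rfloor$. This gives $W>q^{T-1}=2^{\Omega(H)}$.

### 7.3 Proof of Theorem 2

**Lower Bound Construction.** Start with the instance of Section 7.2, using horizon $n$ and $A=2^k$ actions. In this proof, $A$ refers to that instance, while $H$ is the horizon of the final MDP.

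First, we spell actions in binary. Replace each layer by a *round* of $k$ layers. The first binary action is $u$, and the other $k-1$ encode $b$. The state records the underlying state of $M_F$ and the bits already played in the round.

Next, we dilute the instance. Fix an integer $K$ with $Kkn\le H$ and a number $0<\delta\le1/K$. Divide the first $Kkn$ layers into $K$ *slots* of $n$ rounds each. At the start, draw $J\in\{0,1,\dots,K\}$ with $\mathbb P[J=j]=\delta$ for each $j\ge1$. If $J\ge1$, run a fresh copy of the binary instance in slot $J$. At all other times, the state is *idle*: it records $J$, ignores the action, and pays no reward.

A policy is a tuple $(\pi^1,\dots,\pi^K)\in\Pi_F^K$. At the first layer of a round in slot $j$, it plays the check bit of $\pi^j$, or 0 if the state is idle. At the other layers of that round, it spells the control of $\pi^j$ regardless of the state. After the last slot, it plays 0. Its value is $\delta\sum_j\beta(\pi^j)$, and the class has log cardinality $\mathrm{poly}(H)$.

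**Coverage.** The probabilities of idle states do not depend on the policy. An active state with underlying state $x$ has probability at most $\delta A\mu(x)$, and at most $A/2$ bit strings accompany each $x$ in a layer. Hence
$$
C_{\mathsf{all}}\le1+\delta A^2/2.\tag{5}
$$

**Lemma 4 (Isolating a Slot).** *An $\varepsilon$-emulator with at most $W$ distinct labels per layer yields a labeled MDP for $M_F$ with at most $W$ distinct labels per layer and $\mathsf{Adv}\ge\delta-2\varepsilon/K$.*

*Proof.* For $0\le i\le K$, draw the $K$ policies independently, with uniform parameters conditional on $\beta=1$ in the first $i$ slots and $\beta=0$ in the others. Let $v_i$ be the expected emulator value. Accuracy gives $v_K-v_0\ge K\delta-2\varepsilon$, so $v_j-v_{j-1}\ge\delta-2\varepsilon/K$ for some $j$. By averaging, we can fix the policies in all other slots while preserving this inequality.

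Keep the emulator states at the first layer of each round in slot $j$. Use the distribution induced by the earlier policies as the initial distribution. To implement an action $(b,u)$, feed the emulator the bit $u$, or 0 if the current label is idle, followed by the bits of $b$. Pay the rewards collected along the way. In the last round, also run the remaining layers under the fixed later policies and pay those rewards. Finally, replace all idle labels in each layer by one arbitrary state of $M_F$.

The return remains in $[0,1]$, and the number of distinct labels does not increase. The value of $\pi^j$ in this model differs from the original emulator value by the expected reward before slot $j$. That quantity does not depend on $\pi^j$, so the advantage is preserved. ∎

**Choice of Parameters.** By Lemma 4 and (4), applied with horizon $n$,
$$
(8T/A)^{\lfloor(n-1)/T\rfloor}<\delta-2\varepsilon/K\quad\Longrightarrow\quad W>2^{(k-1)(T-1)}.\tag{6}
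$$
In each case below, (5) gives the claimed coverage.

*(a)* Choose $A=2^k$ with $A\le H<2A$. Set $K=\delta=1$, $n=\lfloor H/k\rfloor$, and $T=n-1$. For large $H$,
$$
8T/A\le16/k<1/2=\delta-2\varepsilon.
$$
Thus (6) applies, with $(k-1)(T-1)=(1-o(1))H$.

*(b)* Choose $A=2^k$ with $H^2\le A<2H^2$. Set $K=1$, $\delta=A^{-2}$, $n=\lfloor H/k\rfloor$, and $T=\lfloor(n-1)/5\rfloor$. For large $H$, we have $8T/A\le1/H$ and
$$
H^{-5}<1/(8H^4)<\delta-2\varepsilon.
$$
Thus (6) applies, with $(k-1)(T-1)=(1/5-o(1))H$.

*(c)* Let $k$ be the largest integer with $k^28^k\le H$. Set
$$
A=2^k,\qquad K=A^2,\qquad\delta=1/K,\qquad T=A/32,\qquad n=(k+1)T+1.
$$
For large $H$, we have $n\le kA$, so the slots fit within the horizon. Moreover,
$$
(8T/A)^{k+1}=\frac1{4A^2}<\frac1{2A^2}=\delta-\frac{2\varepsilon}K.
$$
Thus (6) gives $\log_2W=\Omega(kA)$. Maximality of $k$ gives $H<32(kA)^3$, so $\log_2W=\Omega(H^{1/3})$. ∎

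### 7.4 Proof of Theorem 3

Write $C=C_L$, and let $\mu_h$ be the distributions in Definition 1. We randomly construct a labeled MDP with deterministic transitions, prune it, and average independent copies.

**Construction.** Call the layers $t_j=1+jL\le H$ *checkpoints*. Block $j$ consists of the $L$ transitions from $t_{j-1}$ to $t_j$. For each block, independently draw a uniform guess $g_j\in\mathcal A^{L-1}$ and an i.i.d. list $Y_{j,1},Y_{j,2},\dots\sim\mu_{t_j}$.

An *anchor* is either the root, labeled by a draw from $d_1$, or a pair $(j,i)$, labeled by $Y_{j,i}$. A node is an anchor followed by a possibly empty action string. We generate the reachable nodes block by block.

Fix a node $v$ in layer $t_{j-1}$ and an action $a$. Let $\nu$ be the law of the state reached by playing $(a,g_j)$ from $\ell(v)$. By assumption, $\nu\le C\mu_{t_j}$.

1. Using fresh coins, accept each $Y_{j,i}$ with probability $\nu(Y_{j,i})/(C\mu_{t_j}(Y_{j,i}))$. Let $I$ be the first accepted index. Then $Y_{j,I}\sim\nu$, and $I$ is geometric with parameter $1/C$.
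2. Sample the $L-1$ intermediate states from their conditional law given this endpoint. Use them to label the nodes along the string $(a,g_j)$ from $v$.
3. Direct the last transition of this string to the anchor $(j,I)$.

Every other transition, including those after the last checkpoint, takes a node $v'$ under action $a'$ to the node $v'a'$. Its label is a fresh draw from $P(\cdot\mid\ell(v'),a')$. Rewards are the true mean rewards at the labels. Almost surely, every path is a possible trajectory of $M$, so its return lies in $[0,1]$.

**Law of a Trajectory.** Fix $\pi$. Condition on the randomness used before block $j$, which determines the node $v$ that $\pi$ reaches and its action $a$. Condition also on $g_j$.

Steps 1 and 2 produce a trajectory of $M$ under $(a,g_j)$. Each planned label therefore has the correct transition law given the preceding labels. Whether $\pi$ follows the plan depends only on those preceding labels, and all transitions off the plan are fresh. Thus the labels visited by $\pi$ in the block have their true law, for every value of $g_j$.

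It follows that the expected return of $\pi$ is $V^\pi$. It also follows that the actions in block $j$ are independent of $g_j$, given the earlier blocks. Hence the block ends at an anchor with conditional probability exactly $\rho:=A^{1-L}$. Call this a *hit*, and otherwise a *miss*.

**Pruning.** Set $n_1:=\lceil C\ln(4H/\varepsilon)\rceil$. Replace the following nodes by a zero-reward sink:

- every anchor $(j,i)$ with $i>n_1$;
- every node whose action string has length at least $LD$.

The policy reaches a node of the first kind with probability at most $H(1-1/C)^{n_1}\le\varepsilon/4$.

Reaching a node of the second kind requires $D$ consecutive misses. A maximal run of misses starts in the first block or immediately after a hit. This event therefore has probability at most
$$
(1+H\rho)(1-\rho)^D\le\varepsilon/4.
$$
The return $U^\pi\in[0,1]$ after pruning thus satisfies $|\mathbb EU^\pi-V^\pi|\le\varepsilon/2$.

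In a given layer, the length of a node's string determines the layer of its anchor. Apart from the sink, the layer therefore has at most
$$
n_1\sum_{l=0}^{LD-1}A^l\le2n_1A^{LD-1}
$$
reachable nodes. It also has at most $A^{H-1}$, since the transitions are deterministic.

**Averaging.** Take $n_2:=\lceil3\ln(2|\Pi|)/\varepsilon^2\rceil$ independent copies and start at a uniformly chosen root. By Hoeffding's inequality and a union bound, the probability that some policy's average return differs from its expectation by more than $\varepsilon/2$ is at most
$$
2|\Pi|e^{-n_2\varepsilon^2/2}<1.
$$
Some realization is therefore an $\varepsilon$-emulator of the claimed width. ∎

### 7.5 Proof of Theorem 4

**Part (a).** For each $b\in[q]$, let $w_b$ be the unique pad with $F_b(0,w_b)=0$. In every layer, use the $A$ states $(b,p)$, with labels $(0,w_b,p)$. Define the nonzero weights as follows.

- Each state $(b,0)$ has initial weight 1.
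- From $(b,p)$ under action $(b,u)$, each state $(b',p\oplus u)$ with $b'\in[q]$ has transition weight 1.
- At layer $H$, action $(b,u)$ at state $(b,p)$ has reward $p\oplus u$.

All other weights and rewards are zero.

For a policy with controls $b_1,\dots,b_H$, only the path whose first coordinates equal these controls can contribute. Along this path, both inner products in each check bit vanish, so $u_h=\sigma_h$. Hence $\widehat V^\pi=\beta=V^\pi$.

**Part (b).** Use Section 7.1 with $q=2$, $\mathcal Y=\{0,1\}^{H-1}$, and a singleton pad set. Identify the controls with $\{0,1\}$. For $h<H$, set
$$
F_{h,b}(y)=y\oplus b\,e_h,
$$
where $e_h$ is the $h$-th unit vector, and let $F_{H,b}$ be the identity. The register is uniform under every policy in $\Pi_F$, so $C_{\mathsf{cov}}\le2$. Also, $\log|\Pi_F|=O(H^2)$.

Take a weighted $\varepsilon$-emulator and fix a control string $b\in\{0,1\}^H$. Accuracy gives
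$$
\mathbb E\big[(2\beta-1)\widehat V^\pi\mid b\big]\ge\tfrac12-\varepsilon>0.\tag{7}
$$
Unrolling Definition 3 expresses $\widehat V^\pi$ as a linear combination of indicators $\mathbf 1\{\pi\rightsquigarrow\tau\}$. The coefficients do not depend on $\pi$, and each $\tau$ is a sequence of at most $H$ emulator labels and actions.

Sequences whose controls disagree with $b$ contribute nothing to (7). For the remaining sequences, the proof of Lemma 1 applies conditional on $b$. It shows that short or unfaithful sequences also contribute nothing. Hence the emulator's labels contain a faithful sequence with controls $b$.

On this sequence, $y_1\oplus y_H=(b_1,\dots,b_{H-1})$. Every element of $\{0,1\}^{H-1}$ is therefore the sum of a register from the first layer and a register from the last. We conclude that
$$
|\widehat{\mathcal X}_1|\cdot|\widehat{\mathcal X}_H|\ge2^{H-1}.\qquad∎
$$

## 8 Bibliographical Remarks

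**Policy Emulators.** The closest work is [KLS25] and [Li25, Ch. 8], which introduce policy emulators and prove the existence result that we delimit. Earlier constructions include trajectory trees [KMN99], their refinement by spanning capacity [JLR+23], and common random numbers [NJ00]. Pushforward concentrability originates in [XJ21], and [AFJ+24] prove a related low-rank approximation under pushforward coverability. A different notion of emulator, for sparse linear MDPs, appears in [GMR24]. Preserving values rather than dynamics is also the aim of value-equivalent models [GBSS20, AV22]. We know of no earlier superpolynomial lower bound on emulator size under bounded coverability.

**Statistical Lower Bounds.** Exponential sample lower bounds under coverage are proved in [KLS25]. More recently, [Li26] separates all-policy from pushforward concentrability for learning with $\mu$-resets. The hard instances in both works are Block MDPs with constantly many latent states per layer. They have constant $C_1$, so Theorem 3 gives them small emulators, and those results do not imply ours. The online sample complexity in terms of spanning capacity is studied in [LLS+26].

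**Techniques.** Inner-product fingerprints come from the standard randomized protocol for equality [KN97]. Lemma 2 adapts the usual probabilistic construction of lossless expanders [CRVW02], and the link between expansion and near-injectivity is familiar from lossless condensers [TUZ07]. Choosing a pad before a random seed is reminiscent of mergers [DW11]. Theorem 3 uses rejection sampling from a shared list, as in [HJMR10].
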